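# Exact Finite Harmonic Models for Periodic State-Feedback Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic modeling turns a linear periodic plant into a time-invariant system of infinite dimension, and truncating that system can destroy the guarantees of a design. We show that feedback can make the truncation exact. The harmonic model contains a finite-dimensional controllable subsystem, involving finitely many harmonics and spanning the states and inputs of the plant at every instant, if and only if the plant is controllable and its coefficients are ratios of trigonometric polynomials. With $n$ states and coefficients of degree $d$, the harmonics up to order $nd$ suffice. For such plants, the stabilization Toeplitz block LMI has a solution of degree $2nd$ for every decay rate. Both orders are sharp and independent of the size of the coefficients. When the coefficients are trigonometric polynomials and the disturbance has no direct feedthrough, $H_2$ and $H_\infty$ state-feedback designs on finite models of order at least $(2n^2+1)d$ yield periodic gains with explicit performance bounds. These bounds converge to the optimal values, exponentially fast for a nonsingular $H_2$ cost.

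## I. Introduction

Power converters, electrical drives and rotating machines are naturally described by periodic models. Harmonic modeling replaces their signals by sequences of Fourier coefficients, which obey a linear time-invariant (LTI) equation [2], [3]. Its purpose is to make LTI design methods available for periodic plants. The equation has infinite dimension, however, and a design on a finite section meets two obstacles. The sections of a stable harmonic operator may be unstable at every order [4]. Moreover, a constant harmonic gain has a direct time-domain counterpart only if it is a Toeplitz block operator [3], a structure that LTI methods do not produce.

Vernerey, Riedinger and Daafouz [1] address these obstacles with Toeplitz block LMIs (TBLMIs). They state the design problem in infinite dimension, keep the Toeplitz structure of the unknowns, and truncate the inequalities. Later software [5] and variable-frequency designs [6] rely on this scheme. Its justification is asymptotic: it does not identify an order at which the computed gain is sure to stabilize the plant. Quantitative truncation bounds are available for analysis problems [7], [8], and polynomial solutions are asymptotically optimal in strictly feasible time-varying semidefinite programs [9]. In all these results, the required order depends on the numerical values of the data.

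Here, part of the control input is used to cancel the harmonics that a truncation would discard. What remains is an exact finite-dimensional LTI subsystem. The results are the following.

1. A controllable subsystem of this kind that represents the whole plant exists exactly when the plant is controllable and has trigonometric rational coefficients. For $n$ states and degree $d$, order $nd$ suffices. It is necessary for almost every single-input plant with trigonometric polynomial coefficients (Theorem 1).
2. For the same controllable plants, the stabilization TBLMI is solvable at degree $2nd$ for every decay rate, and $2nd$ cannot be lowered (Theorem 2).
3. For trigonometric polynomial coefficients and order at least $(2n^2+1)d$, an unstructured LTI state-feedback design on the subsystem gives a periodic gain with certified $H_2$ and $H_\infty$ performance (Theorem 3). The certified values converge to the optimal ones (Theorem 4). The disturbance is assumed to have no direct feedthrough.

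Stabilizability of controllable periodic systems is classical [10]; the contribution is the finite order and the exact LTI reduction. Canonical-form designs [12] need a controllability matrix that has full rank at every instant, which is not assumed here. Such singularities can also be removed by enlarging the system [13], but that work does not bound the harmonic content. Our basic identity is a rectangular version of the Sylvester equation of [11]. Confining a state by feedback is the idea behind controlled invariant subspaces [14] and the spatial localization of networks [15]. In [15], localizability is a feasibility condition to be tested. Along the harmonic index, we prove that it follows from controllability.

Section II fixes the setting. Section III constructs the exact models, and Section IV applies them to the stabilization TBLMI. Section V treats $H_2$ and $H_\infty$ design. Section VI gives two examples, the second of which shows that near-optimal performance has no coefficient-independent order.

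**Notations:** $A'$ is the transpose, $\mathsf j$ the imaginary unit, $|\cdot|$ the Euclidean or Frobenius norm, and $\langle\cdot\rangle$ the mean over a period. The period is normalized to $2\pi$. $\mathbb P_q$ is the space of real trigonometric polynomials of degree at most $q$. A calligraphic letter, such as $\mathcal A$, is the Toeplitz block operator of the corresponding periodic matrix, and $\mathcal N=I_n\otimes\operatorname{diag}(\mathsf jk,\ k\in\mathbb Z)$.

## II. Preliminaries

### A. Plants and criteria

Consider
$$\dot x=A(t)x+B(t)u+B_w(t)w,\qquad z=C(t)x+D(t)u, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and real periodic coefficients in $L^\infty$. The pair $(A,B)$ is *controllable* if the only row solution of $\dot\psi=-\psi A$ with $\psi B=0$ a.e. is $\psi=0$.

A matrix is *banded of degree $q$* if its entries belong to $\mathbb P_q$. The pair $(A,B)$ is *rational of degree $d$* if $\rho A$ and $\rho B$ are banded of degree $d$ for some everywhere positive $\rho\in\mathbb P_d$.

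For a stabilizing periodic gain $K\in L^\infty$, put $A_K=A+BK$ and $C_K=C+DK$, and let $\Phi_K$ be the transition matrix of $A_K$. The squared $H_2$ norm of the closed loop is
$$J_2(K)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_\tau^\infty|C_K(t)\Phi_K(t,\tau)B_w(\tau)|^2\,dt\,d\tau .$$
Its $L^2$ gain from $w$ to $z$ is $J_\infty(K)$. The infima over $K$ are $J_2^\star$ and $J_\infty^\star$.

### B. Harmonic modeling

The harmonic model has state operator $\mathcal A-\mathcal N$ and input operator $\mathcal B$. We identify a sequence of phasors with the periodic function of $\theta$ that has these Fourier coefficients. With $s$ as time variable, the model reads
$$\partial_sx=Lx+Bu,\qquad Lx:=A(\theta)x-\partial_\theta x. \tag{2}$$
Three facts follow by differentiation.

- **(P1)** If $(x,u)$ solves (2), then for each $\tau$ the function $t\mapsto(x,u)(t-\tau,t)$ solves (1) with $w=0$.
- **(P2)** Multiplying a matrix solution of (2) on the right by a smooth periodic function of $\theta-s$ gives another solution.
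- **(P3)** If $\dot\psi=-\psi A$, then $\frac d{dt}(\psi x)=-\psi Lx$ for every smooth function $x(t)$.

## III. Exact finite harmonic models

### A. Definition

**Definition 1.** An *exact model of order $q$* consists of constant matrices $F,G$ and matrices $X,U,V$, banded of degree $q$, such that
$$LX+BU=XF,\qquad BV=XG. \tag{3}$$
It is *complete* if $(F,G)$ is controllable, and $X(t)$ and $V(t)$ have ranks $n$ and $m$ for every real $t$.

By (3), each trajectory of the LTI system $\dot\xi=F\xi+Gv$ gives a solution
$$x=X(\theta)\xi(s),\qquad u=U(\theta)\xi(s)+V(\theta)v(s) \tag{4}$$
of (2). Its phasors of order greater than $q$ vanish identically.

### B. Two lemmas

Put $\zeta=e^{\mathsf jt}$, so that $\dot f=\mathsf j\zeta\,df/d\zeta$ for $f\in\mathbb C(\zeta)$. At a point $p$ of the Riemann sphere, let $o_p(f)$ be the order of the pole of $f$. It is negative at a zero, and $o_p(0)=-\infty$. For a matrix, take the maximum over the entries.

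The first lemma is a form of the classical relation between the pole order of a system and the slopes of its scalar equations [16]. We prove the version that we need.

**Lemma 1.** Let $A$ be rational in $\zeta$. Let $e\ge0$ satisfy $o_p(A)\le e$ and $o_p(\dot f)\le o_p(f)+e$ for all rational $f$. Let $h_0,\dots,h_{\nu-1}$ be linearly independent vectors over $\mathbb C(\zeta)$, put $h_\nu=0$, and suppose that
$$h_k=Lh_{k-1}+c_kh_0,\qquad c_k\in\mathbb C(\zeta),\quad k=1,\dots,\nu. \tag{5}$$
Then $o_p(c_k)\le ke$ and $o_p(h_k)\le o_p(h_0)+ke$.

*Proof.* The operator $L$ raises $o_p$ by at most $e$, so the second bound follows from the first. Put $W=[h_0\ \cdots\ h_{\nu-1}]$. Then
$$L(Wy)=W(Qy-\dot y),\qquad (Qy)_0=-\sum_{k=1}^{\nu}c_ky_{k-1},\qquad (Qy)_k=y_{k-1}\quad(k\ge1). \tag{6}$$
Define $y^{(i)}$ by $L^ih_0=Wy^{(i)}$. Since $W$ has a rational left inverse,
$$o_p(y^{(i)})\le ie+\text{const}. \tag{7}$$

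Suppose that $\sigma:=\max_ko_p(c_k)/k>e$. Let $\tau=\zeta-p$, or $\tau=1/\zeta$ if $p=\infty$, and let $\tau\to0^+$. Let $Q_0$ be obtained from $Q$ by replacing $c_k$ with $\lim\tau^{\sigma k}c_k$. These limits are not all zero, so the companion matrix $Q_0$ is not nilpotent. The first unit vector $\mathbf e_0$ is cyclic for $Q_0$. Hence $Q_0^i\mathbf e_0\ne0$ for all $i$.

We claim that
$$\lim\tau^{\sigma(i-k)}y_k^{(i)}=(Q_0^i\mathbf e_0)_k .$$
This holds for $i=0$. If it holds for $i$, then $o_p(\dot y_k^{(i)})\le\sigma(i-k)+e<\sigma(i+1-k)$. The derivative in (6) therefore does not contribute to the next limit, and the claim follows by induction. It gives $o_p(y^{(i)})\ge\sigma(i-\nu+1)$, which contradicts (7) for large $i$. ∎

Both sharpness results use the single-input pair
$$A=\mu\operatorname{diag}(a_1,\dots,a_n),\quad B=b,\qquad a_i=\cos(dt+2\varphi_i),\quad b_i=\sin(dt+2\varphi_i),\quad\varphi_i=2^{-i}. \tag{8}$$
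Define a row $\eta$ by $\eta x=\det[b,Lb,\dots,L^{n-2}b,x]$, with $\eta=1$ if $n=1$, and put $\Delta=\eta L^{n-1}b$. The row $\eta$ is banded of degree $n(n-1)d/2$.

**Lemma 2.** Let $n,d\ge1$. For all large $\mu$, the pair (8) has the following properties.

1. The map $(x,u)\mapsto Lx+bu$ is injective on $\mathbb P_{nd-1}^n\times\mathbb P_{nd-1}$.
2. $\Delta\not\equiv0$, and $\Delta$ has $n(n+1)d$ distinct zeros in a period at which $\eta\ne0$.

*Proof.* As $\mu\to\infty$, the map $(x,u)\mapsto\mu^{-1}Lx+bu$ tends to $(x,u)\mapsto(a_ix_i+b_iu)_i$. In the kernel of the limit, $u$ vanishes at the $2nd$ distinct zeros of $\prod a_i$. Thus $u=0$, and then $x=0$. Injectivity is an open condition, which proves 1).

Next, $\mu^{-k}L^kb$ tends to $(a_i^kb_i)_i$. After rescaling, $\Delta$ therefore tends to
$$\prod_ib_i\prod_{i<k}(a_k-a_i)=\text{const}\cdot\prod_{i\le k}\sin(dt+\varphi_i+\varphi_k),$$
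with a nonzero constant. The numbers $\varphi_i+\varphi_k$, $i\le k$, are distinct and lie in $(0,1]$. The limit thus has $n(n+1)d$ simple zeros. At a zero of the factor $(i,k)$, the $i$th entry of the rescaled limit of $\eta$ is, up to sign, the product of the factors not involving the index $i$, so it is nonzero. Simple real zeros persist under small perturbations, which proves 2). ∎

By (P3), any banded single-input pair with $\Delta\not\equiv0$ is controllable.

### C. Existence and minimal order

**Theorem 1.** Let $A,B\in L^\infty$ be periodic.

1. A complete exact model exists if and only if $(A,B)$ is controllable and rational.
2. If $(A,B)$ is controllable and rational of degree $d$, it has a complete exact model of order $nd$.
3. Let $n,d\ge1$. Almost every single-input pair that is banded of degree $d$ is controllable, and all its exact models of order $q<nd$ with $(F,G)$ controllable have $X=0$.

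*Proof. Necessity in 1).* A complete model gives
$$B=XGV'(VV')^{-1},\qquad A=(\dot X+XF-BU)X'(XX')^{-1},$$
so the pair is rational. Let $\dot\psi=-\psi A$ and $\psi B=0$. By (P3) and (3), $y=\psi X$ satisfies $\dot y=-yF$ and $yG=0$. Controllability of $(F,G)$ gives $y=0$, and hence $\psi=0$.

*Proof of 2).* Let $\Lambda$ consist of $0$, $\infty$ and the zeros of $\rho$ in the $\zeta$-plane. Put $d_p=d$ for $p\in\{0,\infty\}$ and $d_p=0$ at the other points of $\Lambda$. Put $e_p=d_p-o_p(\rho)$. Then $e_p\ge0$ at $0$ and $\infty$, and $e_p\ge1$ at the other points. Consequently, for $p\in\Lambda$,
$$o_p(A)\le e_p,\qquad o_p(B)\le e_p,\qquad o_p(\dot f)\le o_p(f)+e_p .$$
Observe that a rational function with poles only in $\Lambda$, and with $o_p\le nd_p$ there, is a complex trigonometric polynomial of degree at most $nd$.

Fix a nonzero column $b$ of $B$ and put $h_0=\rho^nb$. Let $\nu\le n$ be the first index for which $L^\nu h_0$ lies in the $\mathbb C(\zeta)$-span of $h_0,\dots,L^{\nu-1}h_0$. The vector $L^i(ch_0)$ equals $cL^ih_0$ plus a combination of lower iterates. We can therefore choose $c_1,\dots,c_\nu$ successively so that
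$$L^\nu h_0+\sum_{k=1}^\nu L^{\nu-k}(c_kh_0)=0 .$$
The vectors defined by (5) then satisfy the hypotheses of Lemma 1. For $p\in\Lambda$ and $k\le\nu-1$, we obtain
$$o_p(h_k)\le n(d_p-e_p)+(k+1)e_p\le nd_p .$$

Let $\mathbb E$ be the space of vectors $x=Wy$, with $y$ rational, such that $y$ has no pole in $\Lambda$ and $x$ has no pole outside $\Lambda$. It contains $h_0$. By the observation above, its elements are trigonometric polynomials of degree at most $nd$.

For $x=Wy\in\mathbb E$, let $\phi$ be the sum of the principal parts of $\sum_kc_ky_{k-1}$ at the points of $\Lambda$. By (6),
$$Lx+\phi h_0=W(Qy-\dot y+\phi\,\mathbf e_0).$$
The vector in parentheses has no pole in $\Lambda$, and the left side has no pole outside $\Lambda$. Thus $Lx+bu\in\mathbb E$, where $u=\rho^n\phi$. Lemma 1 gives $o_p(\phi)\le ne_p$, so $o_p(u)\le nd_p$. Hence $u$ is also a trigonometric polynomial of degree at most $nd$.

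Iterating from $x_0=h_0$ and taking real parts on the real $t$-axis, we get sequences
$$x_{i+1}=Lx_i+bu_i,\qquad x_i\in\mathbb P_{nd}^n,\quad u_i\in\mathbb P_{nd}.$$
Let $N$ be the first index for which $x_N$ is a real linear combination of its predecessors. Then (3) holds for the column $b$ with
$$X=[x_0\ \cdots\ x_{N-1}],\qquad U=[u_0\ \cdots\ u_{N-1}],\qquad V=\rho^n,\qquad G=\mathbf e_0$$
and a companion matrix $F$. The pair $(F,G)$ is controllable. For a zero column, take $N=1$, $X=0$, $U=F=0$ and $G=1$.

Now concatenate the matrices $X$ of all columns of $B$, and arrange the other matrices block diagonally. This gives an exact model of order $nd$ with $(F,G)$ controllable and $V=\rho^nI_m$.

It remains to check the rank of $X$. Suppose that $\psi_0X(t_0)=0$, and let $\psi$ be the solution of $\dot\psi=-\psi A$ with $\psi(t_0)=\psi_0$. Since $B=\rho^{-n}XG$, the row $y=\psi X$ satisfies
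$$\dot y=y(\rho^{-n}GU-F),\qquad y(t_0)=0. \tag{9}$$
Hence $y=0$ and $\psi B=0$. Controllability gives $\psi_0=0$. This proves 2), and with it sufficiency in 1).

*Proof of 3).* Suppose that $q<nd$, $(F,G)$ is controllable and $X\ne0$. Then $X(\lambda I-F)^{-1}G\ne0$ for all large real $\lambda$. For each such $\lambda$, choose $v$ so that $\xi=(\lambda I-F)^{-1}Gv$ satisfies $X\xi\ne0$. The pair $(x,u)$ in (4) is then a nonzero solution of $Lx+Bu-\lambda x=0$ in $\mathbb P_{nd-1}^n\times\mathbb P_{nd-1}$.

Failure of injectivity is a polynomial condition in $\lambda$, so it also holds at $\lambda=0$. There it is a polynomial condition on the Fourier coefficients of $(A,B)$, and so is $\Delta\equiv0$. By Lemma 2, neither condition holds identically. Both therefore define sets of measure zero. ∎

**Remark 1.** If $\rho=1$, all functions in (9) are entire, and the argument applies to complex $t_0$. The matrix $X$ then has rank $n$ at every $\zeta\in\mathbb C\setminus\{0\}$.

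## IV. The stabilization TBLMI at finite order

State feedback with decay rate $\alpha$ is expressed by the TBLMI
$$\mathcal S>0,\qquad(\mathcal A-\mathcal N)\mathcal S+\mathcal S(\mathcal A-\mathcal N)^*+\mathcal B\mathcal Y+\mathcal Y^*\mathcal B^*+2\alpha\mathcal S<0. \tag{10}$$
Since $\mathcal{NS}-\mathcal{SN}$ is the Toeplitz operator of $\dot S$, its time-domain form is
$$S>0,\qquad-\dot S+AS+SA'+BY+Y'B'+2\alpha S<0. \tag{11}$$

Take a complete exact model, any constant matrix $M$ and any constant $\Gamma>0$. Define
$$S=X\Gamma X',\qquad Y=(U+VM)\Gamma X',\qquad K=YS^{-1}. \tag{12}$$
Then $S(t)>0$ for all $t$. With $F_M=F+GM$, the identities (3) give
$$-\dot S+AS+SA'+BY+Y'B'=X(F_M\Gamma+\Gamma F_M')X'. \tag{13}$$

**Theorem 2.**

1. If $(A,B)$ is controllable and rational of degree $d$, then for every $\alpha$ the TBLMI (10) has a solution with $S$ and $Y$ banded of degree $2nd$.
2. For all $n,d\ge1$, there is a controllable single-input pair, banded of degree $d$, for which (10) with $\alpha=0$ has no solution with $S$ banded of degree $2nd-1$ and $Y\in L^\infty$.

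*Proof.* Take the model of order $nd$ from Theorem 1. Since $(F,G)$ is controllable, there are $M$ and $\Gamma>0$ with $F_M\Gamma+\Gamma F_M'+2\alpha\Gamma<0$. Equations (12) and (13) prove 1).

For 2), fix a pair (8) satisfying Lemma 2. Let $t_1,\dots,t_Z$ be the zeros given there, with $Z=n(n+1)d$. For $k\le n-2$ we have $\eta L^kb\equiv0$, and differentiation gives
$$(\dot\eta+\eta A)L^kb=\eta L^{k+1}b .$$
At $t_i$ the right side vanishes. Since $\eta(t_i)\ne0$, the vectors $b,\dots,L^{n-2}b$ span $\ker\eta(t_i)$ there. Hence $\dot\eta+\eta A=m_i\eta$ at $t_i$, for a real number $m_i$. Also $\eta b=0$ at $t_i$. Both conclusions hold when $n=1$ as well.

Suppose that (11) has a solution with $S$ of degree $2nd-1$ for arbitrarily large $\alpha$. The function $f=\eta S\eta'$ is nonnegative and not identically zero. Its degree is at most $n(n-1)d+2nd-1=Z-1$. Multiply (11) by $\eta$ and $\eta'$, and let $t\to t_i$. The term containing the bounded function $Y$ tends to zero, and we obtain
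$$\dot f(t_i)\ge2(m_i+\alpha)f(t_i).$$

Rescale $f$ so that $\max f=1$. Bernstein's inequality gives $|\dot f|\le Z-1$, so $f(t_i)\to0$ as $\alpha\to\infty$. A subsequence of these functions converges to a nonzero, nonnegative element of $\mathbb P_{Z-1}$ with $Z$ double zeros. This is impossible, because such a polynomial has at most $2Z-2$ zeros counted with multiplicity.

Thus no such solution exists for some $\alpha$, and $(A+\alpha I,b)$ is the required pair. ∎

After multiplication by $\rho$, the constraints (11) at degree $2nd$ are positivity conditions on banded matrices of degree at most $(2n+1)d$. These have an exact finite LMI description [17]. The proof also shows how to avoid solving that LMI: an LTI pole placement and a Lyapunov equation suffice.

## V. Harmonic $H_2$ and $H_\infty$ design on a finite model

Throughout this section, all five coefficients of (1) are banded of degree $d\ge1$, and $(A,B)$ is controllable. Put $q_0=2n^2d$.

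### A. The largest exact model of a given order

Start from $\mathbb V^{(0)}=\mathbb P_q^n$ and apply the invariant subspace algorithm [14]:
$$\mathbb V^{(i+1)}=\{x\in\mathbb V^{(i)}:\ Lx\in\mathbb V^{(i)}+B\,\mathbb P_q^m\}.$$
After at most $n(2q+1)$ steps of linear algebra, it gives the largest subspace $\mathbb V_q\subset\mathbb P_q^n$ with $L\mathbb V_q\subset\mathbb V_q+B\,\mathbb P_q^m$.

Let $X$ be a basis of $\mathbb V_q$, let $V$ be a basis of $\{u\in\mathbb P_q^m:Bu\in\mathbb V_q\}$, and solve (3) for $U,F,G$. Denote by $\Sigma_q$ the restriction of this model to the reachable subspace of $(F,G)$. Let $\mathbb W_q\subset\mathbb V_q$ be the corresponding space of functions.

Every smooth solution of (2) that is banded of degree $q$ has the form (4) in the unrestricted model. Indeed, the span of its values $x(s)$ satisfies the inclusion that defines $\mathbb V_q$, so $x=X\xi$. Then $B(u-U\xi)=X(\dot\xi-F\xi)$ lies in $\mathbb V_q$, which gives $u-U\xi=Vv$ and $\dot\xi=F\xi+Gv$.

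The class of $\xi$ modulo the reachable subspace obeys an autonomous linear equation. Two consequences follow.

- **(P4)** A smooth solution banded of degree $q$ that starts in $\mathbb W_q$ is a trajectory of $\Sigma_q$.
- **(P5)** If such solutions start from $x_0$ with arbitrarily fast exponential decay, then $x_0\in\mathbb W_q$.

From now on, $F,G,X,U,V$ refer to $\Sigma_q$.

**Lemma 3.** The model $\Sigma_q$ is complete for $q\ge nd$. For every $\beta>0$, there are linear maps $\Psi(s)$ and a constant $\kappa$ with the following property. For all $p$ and all $x_0\in\mathbb P_p^n$, the function $(x,u)=\Psi(s)x_0$ solves (2), starts from $x_0$, is banded of degree $p+q_0$, and satisfies
$$\sup_\theta|\Psi(s)x_0|\le\kappa e^{-\beta s}\sup_\theta|x_0| .$$
In particular, $\mathbb P_p^n\subset\mathbb W_q$ whenever $q\ge p+q_0$.

*Proof.* Let $(F_0,G_0,X_0,U_0,I_m)$ be the model constructed in Theorem 1 with $\rho=1$. Replacing $(F_0,U_0)$ by $(F_0+G_0M_0,U_0+M_0)$ preserves (3), so $e^{F_0s}$ can be given any decay rate. By (P5), the columns of $X_0$ lie in $\mathbb W_q$ for $q\ge nd$. Since $B=X_0G_0$, the constant inputs lie in the span of $V$. Hence $\Sigma_q$ is complete.

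By Remark 1, there are constant real matrices $R_1,R_2$ such that the determinants $\delta_i=\det(X_0R_i)\in\mathbb P_{n^2d}$ are nonzero and have no common zero in $\mathbb C\setminus\{0\}$. To find them, choose $R_1$ with $\delta_1\not\equiv0$, and then a generic $R_2$.

Let $k_i=\deg\delta_i$. The polynomials $\zeta^{k_i}\delta_i$ are coprime and have degrees $2k_i$. Bézout's identity expresses $\zeta^{k_1+k_2}$ in terms of them, with multipliers of degrees at most $2k_2$ and $2k_1$. Dividing by $\zeta^{k_1+k_2}$ and taking real parts gives $f_1\delta_1+f_2\delta_2=1$ with $f_i\in\mathbb P_{n^2d}$. Therefore
$$R=\sum_{i=1}^2f_iR_i\operatorname{adj}(X_0R_i)$$
is banded of degree $q_0-nd$ and satisfies $X_0R=I_n$. Set
$$(\Psi(s)x_0)(\theta)=\begin{bmatrix}X_0(\theta)\\U_0(\theta)\end{bmatrix}e^{F_0s}R(\theta-s)\,x_0(\theta-s).$$
This solves (2) by (P2), and it has the stated initial value, degree and decay. The last assertion follows from (P5). ∎

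The model can be implemented directly, without measuring any phasor.

**Corollary 1.** For $q\ge q_0$, a dynamic state feedback with banded coefficients, followed by a banded change of variables with banded inverse, transforms (1) into
$$\dot\xi=F\xi+Gv+\begin{bmatrix}I_n\\0\end{bmatrix}B_w(t)w,\qquad x=X(t)\xi .$$
If $v=M\xi$ and $F_M$ is Hurwitz, the steady-state response of $(x,u)$ to $w=w_0e^{\mathsf j\omega t}$ contains only the frequencies $\omega+k$ with $k\in\mathbb Z$, $|k|\le q+d$.

*Proof.* The constant vectors belong to $\mathbb W_q$, so we may choose a basis $X=[I_n\ X_2]$. Introduce a controller state $\chi$, and set
$$\xi=\begin{bmatrix}x-X_2\chi\\\chi\end{bmatrix},\qquad\dot\chi=[0\ \ I](F\xi+Gv),\qquad u=U\xi+Vv .$$
Then $x=X\xi$, and (3) gives $X(\dot\xi-F\xi-Gv)=B_ww$. The lower block of $\dot\xi-F\xi-Gv$ is zero, so its upper block is $B_ww$. The frequency statement follows from the degrees of $B_w,X,U,V$. ∎

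### B. From an LTI design to a certified periodic gain

Define
$$\Omega_r(\theta)=[\,1\ \ \sqrt2\cos\theta\ \ \sqrt2\sin\theta\ \cdots\ \sqrt2\cos r\theta\ \ \sqrt2\sin r\theta\,]\otimes I,$$
with an identity of the size required by the context. Then $\Omega_r\Omega_r'=(2r+1)I$ and $\langle\Omega_r'\Omega_r\rangle=I$.

Let $r\ge0$ and $q\ge r+d+q_0$. By Lemma 3, there are unique constant matrices $E,\bar C,\bar D$ with
$$XE=B_w\Omega_r,\qquad CX+DU=\Omega_{q+d}\bar C,\qquad DV=\Omega_{q+d}\bar D .$$
They define the finite LTI plant
$$\dot\xi=F\xi+Gv+E\bar w,\qquad\bar z=\bar C\xi+\bar Dv. \tag{14}$$
For $\gamma\in(0,\infty]$ and $\bar C_M=\bar C+\bar DM$, consider its usual design inequality
$$\Gamma>0,\qquad F_M\Gamma+\Gamma F_M'+EE'+\gamma^{-2}\Gamma\bar C_M'\bar C_M\Gamma<0. \tag{15}$$
By the bounded real lemma [20], a matrix $\Gamma$ exists exactly when $M$ stabilizes (14) with gain less than $\gamma$. No structure is imposed on $M$ or $\Gamma$.

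**Theorem 3.** Let (1) be controllable and banded of degree $d$, and let $q\ge r+(2n^2+1)d$. For every solution of (15), the periodic gain $K$ in (12) stabilizes (1) and satisfies
$$J_2(K)\le\frac{\operatorname{tr}(\bar C_M\Gamma\bar C_M')}{2r+1},\qquad J_\infty(K)\le\gamma\sqrt{\frac{2q+2d+1}{2r+1}} . \tag{16}$$

*Proof.* Write $\Omega=\Omega_{q+d}$, and let $\tilde\gamma$ be the second bound in (16). We have
$$XEE'X'=(2r+1)B_wB_w',\qquad C_KS=\Omega\bar C_M\Gamma X',\qquad\Omega'\Omega\le(2q+2d+1)I .$$
Multiply (15) by $X$ and $X'$, and use (13). The matrix $\tilde S=S/(2r+1)$ satisfies
$$-\dot{\tilde S}+A_K\tilde S+\tilde SA_K'+B_wB_w'+\tilde\gamma^{-2}\tilde SC_K'C_K\tilde S<0 \tag{17}$$
for every $t$. This proves exponential stability. It also gives
$$\tfrac d{dt}\big(x'\tilde S^{-1}x\big)\le|w|^2-\tilde\gamma^{-2}|z|^2,$$
and hence the bound on $J_\infty$.

By (17), $\tilde S$ dominates the periodic controllability Gramian of $(A_K,B_w)$. Thus $J_2(K)\le\langle\operatorname{tr}C_K\tilde SC_K'\rangle$. Since $\Gamma X'(X\Gamma X')^{-1}X\Gamma\le\Gamma$,
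$$C_KSC_K'=(C_KS)S^{-1}(C_KS)'\le\Omega\bar C_M\Gamma\bar C_M'\Omega' .$$
Taking the mean of the trace proves the bound on $J_2$. ∎

### C. Recovering the optimal performance

Let $J_{2,q}$ be the infimum of $\operatorname{tr}(\bar C_M\Gamma\bar C_M')$ under (15), with $r=0$ and $\gamma=\infty$. Let $\gamma_{q,r}$ be the infimum of the feasible values of $\gamma$. These are the optimal state-feedback values of the finite plant (14).

To compare them with the periodic optima, we approximate the response
$$x^K(s,\theta)=\Phi_K(\theta,\theta-s)B_w(\theta-s),\qquad u^K=K(\theta)x^K,$$
which solves (2) from $B_w$.

**Lemma 4.** Let $K$ be a stabilizing periodic gain, holomorphic near the strip $|\operatorname{Im}t|\le\sigma$, where $\sigma>0$. There are $\kappa,\beta>0$ such that, for every $p\ge d$, equation (2) has a solution from $B_w$ that is banded of degree $p+d+q_0$ and satisfies
$$\sup_\theta|(x,u)-(x^K,u^K)|\le\kappa e^{-\sigma p-\beta s}.$$

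*Proof.* For $\theta=t+\mathsf jy$ in the strip,
$$\Phi_K(\theta,\theta-s)=\Phi_K(\theta,t)\,\Phi_K(t,t-s)\,\Phi_K(t-s,\theta-s).$$
The outer factors are uniformly bounded, and the middle factor is $O(e^{-\beta s})$ for some $\beta>0$. The $k$th Fourier coefficient of $(x^K,u^K)$ in $\theta$ is therefore $O(e^{-\sigma|k|-\beta s})$.

Let $\Pi_p$ be the Fourier projection onto $\mathbb P_p$, and put $(x_p,u_p)=\Pi_p(x^K,u^K)$. Then $x_p(0)=B_w$. The residual
$$\varepsilon=\partial_sx_p-Lx_p-Bu_p=\Pi_p(Ax^K+Bu^K)-(Ax_p+Bu_p)$$
is banded of degree $p+d$. It is uniformly $O(e^{-\sigma p-\beta s})$, because both terms on the right are within that distance of $Ax^K+Bu^K$.

Take $\Psi$ from Lemma 3 with decay rate $2\beta$. Then
$$(x,u)(s)=(x_p,u_p)(s)-\int_0^s\Psi(s-s_1)\varepsilon(s_1)\,ds_1$$
solves (2) and has all the required properties. ∎

**Theorem 4.** Let (1) be controllable and banded of degree $d$.

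1. Suppose that $[C\ D]$ has full column rank for every $t$. Then $J_{2,q}$ is obtained from one algebraic Riccati equation of size at most $n(2q+1)$. There are constants $\kappa,\sigma>0$, depending on the plant, such that
$$J_2^\star\le J_{2,q}\le J_2^\star+\kappa e^{-2\sigma q}\qquad(q\ge d+q_0).$$
2. For every $\gamma>J_\infty^\star$, there is $p_\gamma$ such that $\gamma_{q,r}\le\gamma$ whenever $q\ge r+p_\gamma$. Hence the certified level $\gamma_{q,r}\sqrt{(2q+2d+1)/(2r+1)}$ tends to $J_\infty^\star$ when $q-r\to\infty$ and $q/r\to1$.

*Proof of 1).* The lower bound follows from Theorem 3. The map $(\xi,v)\mapsto(X\xi,U\xi+Vv)$ into periodic functions is injective, so $[\bar C\ \bar D]$ has full column rank. Thus $J_{2,q}$ is the value of the regular LQ problem of minimizing $\int_0^\infty|\bar z|^2ds$ from $\xi(0)=E$.

For a controllable pair and a positive definite cost, the periodic Riccati equation has a stabilizing periodic solution $P$ [18]. The optimal gain is $K=-(D'D)^{-1}(B'P+D'C)$, and $J_2^\star=\langle\operatorname{tr}B_w'PB_w\rangle$. The equation has analytic coefficients, so $K$ is holomorphic near some strip $|\operatorname{Im}t|\le\sigma$.

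For $q\ge2d+q_0$, apply Lemma 4 with $p=q-d-q_0$. By (P4), the resulting solution is a trajectory of $\Sigma_q$ from $E$. Complete the square along each plant trajectory given by (P1), and average over $\tau$. This gives
$$J_{2,q}\le\int_0^\infty\langle|Cx+Du|^2\rangle\,ds=J_2^\star+\int_0^\infty\langle|D(u-Kx)|^2\rangle\,ds .$$
Since $u^K=Kx^K$, the last integral is $O(e^{-2\sigma p})$. The finitely many remaining values of $q$ are absorbed into $\kappa$.

*Proof of 2).* First, there is a banded stabilizing gain with $J_\infty(K)<\gamma$. To see this, start from any stabilizing gain with that bound and take its Fourier partial sums. They converge in $L^2$. The transition matrices then converge locally uniformly, and eventually share an exponential bound. The $L^2$ gain of a causal periodic kernel is at most the sum of its Hilbert–Schmidt norms on the blocks $[2\pi i,2\pi(i+1)]\times[0,2\pi]$, $i\ge0$. Applied to differences of the kernels $C_K\Phi_KB_w$, this shows that the gains converge.

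Apply Lemma 4 to this banded $K$, and let $q\ge r+p+d+q_0$. By (P2) and (P4), the function $(x,u)(s,\theta)\,\Omega_r(\theta-s)$ corresponds to an exponentially decaying trajectory $(\Xi,\Upsilon)$ of $\Sigma_q$, with $\Xi(0)=E$. In (14), the convolution control $v=\Upsilon*\bar w$ gives $\xi=\Xi*\bar w$. With $w(s,\theta)=\Omega_r(\theta)\bar w(s)$ and $g=Cx+Du$, its output satisfies
$$\Omega_{q+d}(\theta)\bar z(s)=\int_0^sg(s-s_1,\theta)\,w(s_1,\theta-s+s_1)\,ds_1. \tag{18}$$

If $g$ is replaced by $g^K=Cx^K+Du^K$, the right side of (18) is the closed-loop operator of $K$ on each line $\theta=\tau+s$. Its norm on $L^2(ds\,d\theta)$ is then at most $J_\infty(K)$. By Minkowski's inequality, the replacement changes the norm by at most
$$\int_0^\infty\sup_\theta|g-g^K|\,ds=O(e^{-\sigma p}).$$
For a sufficiently large $p$, independent of $r$, the gain from $\bar w$ to $\bar z$ is therefore less than $\gamma$.

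It remains to pass to a constant gain, as in [19]. Choose $M_1$ with $F+GM_1$ Hurwitz, and write
$$v=M_1\xi+(\Upsilon-M_1\Xi)*\bar w .$$
Approximate this last kernel in $L^1$ by the impulse response of a stable finite-dimensional system. We obtain a stable LTI closed loop with gain less than $\gamma$. Its state $\hat\xi$ has $\xi$ as first block, and $v=\hat M\hat\xi$ for a constant matrix $\hat M$.

The strict bounded real lemma gives a matrix $\hat\Gamma>0$ satisfying the analogue of (15) for that closed loop. Put
$$\Gamma=\hat\Gamma_{11},\qquad M=\hat M\hat\Gamma\,[I\ \ 0]'\,\Gamma^{-1}.$$
The upper left block of the inequality is exactly (15). Thus $\gamma_{q,r}\le\gamma$, and we may take $p_\gamma=p+d+q_0$. By Theorem 3, the certified level is never below $J_\infty^\star$, which proves the limit. ∎

## VI. Illustrative examples

### A. An exact model with a vanishing input coefficient

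Consider
$$\dot x=(a_0+a_1\sin t)x+(\cos t)\,u,\qquad a_1\ne0 .$$
The input coefficient vanishes twice per period, so no bounded gain cancels the periodic term. Direct substitution shows that (3) holds with
$$X=[\,1\ \ \cos t\ \ \sin t\,],\qquad U=[\,0\ \ {-a_1}\sin t\ \ a_1\cos t\,],\qquad V=1,$$
$$F=\begin{bmatrix}a_0&0&a_1\\0&a_0&-1\\a_1&1&a_0\end{bmatrix},\qquad G=\begin{bmatrix}0\\1\\0\end{bmatrix}.$$
For instance, the input adds $a_1\cos^2t$ to the term $a_1\sin^2t$ in $L(\sin t)$, which removes the second harmonic.

The determinant of $[G\ FG\ F^2G]$ is $a_1$, so the model is complete. However large $a_0$ and $a_1$ are, every stabilizing gain for this three-state LTI system, together with a Lyapunov matrix, stabilizes the plant through (12).

### B. Performance has no universal order

Consider
$$\dot x=-\lambda(1-\cos t)x+u+w,\qquad z=(x,u)',\qquad\lambda\ge1 .$$
Dominated convergence gives $J_2^\star\le J_2(0)\to0$ as $\lambda\to\infty$.

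Let $S>0$ and $Y$ belong to $\mathbb P_k$ and satisfy the $H_2$ inequality
$$-\dot S-2\lambda(1-\cos t)S+2Y+1\le0 .$$
Their certified cost $J=\langle S+Y^2/S\rangle$ is at least $\langle S\rangle$ and at least $2\langle|Y|\rangle$. For $f\in\mathbb P_k$ we have $\max|f|\le(2k+1)\langle|f|\rangle$. Evaluating the inequality at $t=0$ and using Bernstein's inequality gives
$$1\le\dot S(0)-2Y(0)\le(k+1)(2k+1)J .$$
At any fixed degree, the ratio $J/J_2^\star$ is therefore unbounded, even for $n=d=1$. The proof of Theorem 3 produces such certificates with $k=2q$, so the constants in Theorem 4 must depend on the plant.

## VII. Conclusion

For controllable plants with trigonometric rational coefficients, harmonic stabilization is a finite-dimensional problem. An exact LTI model exists at order $nd$, the stabilization TBLMI is solvable at degree $2nd$, and both numbers are sharp. For trigonometric polynomial coefficients, ordinary $H_2$ and $H_\infty$ state-feedback design on larger exact models gives periodic gains whose performance is certified at each admissible order and approaches the optimum.

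Coefficients that are not rational, such as square waves, admit no complete exact model by Theorem 1, so they still require an approximation step. The orders obtained here do not bound the size of the gains or the conditioning of the computations, and output feedback is not treated.
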